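\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Lcal}{\mathcal{L}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Adapted Decimation without Band Limitation]{High Order Adapted Decimation on Unitarily Generated Frames without Band Limitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Adapted decimation compresses the output of an $r$-th order $\Sigma\Delta$ quantizer on a unitarily generated frame of $\CC^k$ to $\eta$ numbers. The known error estimates assume that the eigenvalues of the generator lie in $[-\eta/2,\eta/2]$, in order to prevent aliasing. We show that this assumption can be dropped exactly when $r>k$. Throughout, the generator is fixed and has simple spectrum, and the oversampling ratio tends to infinity. For $r=k+1$, we prove that $2k$ outputs always suffice, and that $k$ outputs suffice if the eigenvalues are rational. Our main result is that $k$ outputs suffice for all real eigenvalues once $r$ is at least an absolute constant times $k$, whereas this fails for $r\leq 2k-2$. Thus one deterministic linear encoder, independent of the generator, attains the optimal error decay $2^{-\mathscr{R}/2k}$ in the number of bits $\mathscr{R}$, up to a constant depending on the frame. The proof shows that, for such large $r$, the $r$-fold integral of a nonzero sum of $k$ bounded complex exponentials has at most $k-1$ positive zeros.
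\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
A $\Sigma\Delta$ quantizer represents a signal by a long stream of coarse samples. An $r$-th order scheme has error $O(\rho^{-r})$ in the oversampling ratio $\rho$ \cite{DD}, while the length of the stream is proportional to $\rho$. In practice the stream is therefore decimated: it is passed through $r$ moving averages, and only a sparse subsequence of the result is kept \cite{Candy,Hog}. Daubechies and Saab \cite{DS} proved that for bandlimited functions this preserves the order of accuracy, so that the error becomes exponentially small in the number of stored bits.

Lin \cite{Lin1,Lin2} carried decimation over to finite frames. The frames in question are orbits of a unitary group $e^{2\pi\imath\Omega t}$ on $\CC^k$, and the eigenvalues of the Hermitian matrix $\Omega$ play the role of frequencies. The \emph{adapted decimation} operator $A_r$ of \cite{Lin2} maps $m=\eta\rho$ quantized samples to $\eta$ numbers. These can be stored in $\mathscr{R}=O(\log\rho)$ bits, and they determine the signal up to an error $O(2^{-\mathscr{R}/2\eta})$.

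\subsection{Motivation}
These results require the frequencies to lie below the Nyquist frequency of the decimated stream. In \cite{Lin2}, the eigenvalues of $\Omega$ are integers in $[-\eta/2,\eta/2]$. Some such restriction looks unavoidable. After sub-sampling, two frequencies that differ by a multiple of $\eta$ produce proportional sequences, whatever time-invariant filter was applied beforehand.

However, $A_r$ starts from rest, so its first $r-1$ outputs are transients which do not follow this rule. They give rise to the residual terms that are estimated as errors in \cite{Lin2}. We ask whether these terms can be put to use:
\begin{quote}
\emph{Can adapted decimation separate aliased frequencies? For which $r$ and $\eta$ does it work on every unitarily generated frame of $\CC^k$?}
\end{quote}
The case $\eta=k$ is of most interest. Fewer outputs cannot determine the signal, and $2^{-\mathscr{R}/2k}$ is the best decay that any encoder can achieve.

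\subsection{Results and Outline}
We fix a generator with simple spectrum and let $\rho\to\infty$. Theorems \ref{main} and \ref{sharp} give the following answer.
\begin{itemize}
\item If $r\leq k$, then no $\eta$ works for all spectra, or even for all integer spectra.
\item If $r=k+1$, then $\eta=2k$ works for all real spectra, and $\eta=k$ works for all rational spectra.
\item The least order at which $\eta=k$ works for all real spectra lies between $2k-1$ and $C_0k$, where $C_0$ is an absolute constant.
\end{itemize}
The first two statements have short algebraic proofs. Most of our work goes into the upper bound in the third, which rests on a bound for the number of zeros of iterated integrals, Theorem \ref{zeros}.

Section \ref{prelim} describes the setting and earlier work. The results are stated in Section \ref{contri} and proved in Section \ref{proofs}, which opens with a roadmap.

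\section{Preliminaries on Finite Frame Quantization}\label{prelim}

\subsection{$\Sigma\Delta$ Quantization on Finite Frames}
We identify a finite frame of $\CC^k$ with its analysis operator, a matrix $E\in\CC^{m\times k}$ of rank $k$. Its lower frame bound is $\sigma_{\min}(E)^2$, where $\sigma_{\min}(E)=\min_{\|x\|_2=1}\|Ex\|_2$, and its pseudo-inverse is $E^\dagger=(E^\ast E)^{-1}E^\ast$.

Let $\Delta$ be the backward difference matrix, $(\Delta u)_j=u_j-u_{j-1}$ with $u_0=0$. Its size will be clear from the context. We use the alphabet $\mathscr{A}=\mathscr{A}_0+\imath\mathscr{A}_0$, where $\mathscr{A}_0=\{(2j+1)\delta/2:-L\leq j<L\}$. An $r$-th order $\Sigma\Delta$ scheme turns $y=Ex$ into a vector $q\in\mathscr{A}^m$ with
\begin{equation}\label{sd}
y-q=\Delta^r u .
\end{equation}
It is \emph{stable} if $\|u\|_\infty$ is bounded independently of $m$. Stable schemes of every order exist for inputs of small enough amplitude \cite{DD}. Our estimates use only \eqref{sd}.

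\subsection{Unitarily Generated Frames}
Let $\Omega\in\CC^{k\times k}$ be Hermitian, with eigenvalues $\lambda_s$ and orthonormal eigenvectors $v_s$, and let $\phi_0$ be a unit vector. The matrix $\Phi_m\in\CC^{m\times k}$ has the rows $(e^{2\pi\imath\Omega j/m}\phi_0)^\ast$, $1\leq j\leq m$. Thus
\begin{equation}\label{samples}
(\Phi_m x)_j=\sum_{s=1}^k b_s e^{-2\pi\imath\lambda_s j/m},\qquad b_s=\langle x,v_s\rangle\overline{\langle\phi_0,v_s\rangle}.
\end{equation}

\begin{definition}
The pair $(\Omega,\phi_0)$ is \emph{admissible} if the $\lambda_s$ are distinct and $C_{\phi_0}=\min_s|\langle\phi_0,v_s\rangle|^2>0$.
\end{definition}

By \eqref{samples}, admissibility is necessary for $\Phi_m$ to be a frame, and it is sufficient when $m$ is large.

\subsection{Perspective and Prior Works}

\subsubsection{Decimation and Encoding}
For $\Sigma\Delta$ quantization of finite frames and the choice of duals, see \cite{BPY,BLPY}. At order one, aliasing is a real obstruction: by \cite[Proposition 4.3]{Lin1}, a decimated harmonic frame can have full rank only if its frequencies are distinct modulo $\eta$. The same paper reaches the exponent $1/2k$ at low order for frequencies inside the band. Chou and G\"unt\"urk \cite{CG} obtain entropic rates for classical frames with a different quantizer. Their beta duals also act on blocks of equal length, and so they too need the frequencies to be distinct modulo the number of blocks.

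Iwen and Saab \cite{IS} showed that a Bernoulli matrix applied to $\Delta^{-r}q$ is an encoder that needs no knowledge of the frame. Their theorem covers far more general frames than ours and does not tie $r$ to $k$. It holds with high probability for each given frame, and it gives a fraction of the optimal exponent. Our encoder is deterministic, serves all generators simultaneously, and gives the optimal exponent itself. Of course, an encoder that knows the frame could reach this exponent by reconstructing the signal and rounding it.

\subsubsection{Aliasing}
Cuyt and Lee \cite{CL} remove aliasing from coarsely sampled exponential sums by taking further samples on shifted copies of the grid. We use a single grid, and the missing information comes from the initial state of the filter.

\subsubsection{Zeros of Iterated Integrals}
For $k=1$, Theorem \ref{zeros} holds for all $r\geq2$ by P\'olya's integral form of the Enestr\"om--Kakeya theorem \cite{Polya}. For real exponents it follows from Rolle's theorem. With oscillating exponentials, one usually has unique interpolation only on intervals shorter than a critical length that depends on the frequencies; see for instance \cite{CMP}.

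The closest work that we know is \cite{Root}. It determines the limit set of the rescaled zeros of the $r$-fold integral of a fixed exponential sum as $r\to\infty$, and the comparison with a rational function that we use in Section \ref{transforms} also underlies that limit. We need a count which is uniform in the frequencies and coefficients, and which holds when $r$ is only proportional to $k$. The determinants that arise are confluent Harish-Chandra--Itzykson--Zuber integrals. Such integrals with small complex parameters are studied in \cite{Novak}, whereas our parameters are unbounded. We use none of these results in our proofs.

\subsection{Notation}
\begin{itemize}
\item $\rho,\eta\in\NN$: the block size and the number of outputs, with $m=\eta\rho$.
\item $D_\rho\in\RR^{\eta\times m}$: the sub-sampling matrix, $(D_\rho y)_l=y_{l\rho}$.
\item $g_\Omega=\min_s\prod_{s'\neq s}|\lambda_s-\lambda_{s'}|$, which is at least $1$ for distinct integers.
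\item $T(w)=\sum_{j=0}^{r-1}w^j/j!$.
\item $K(t,\alpha)$: the $r$-fold integral of $e^{\alpha t}$, that is,
\[
K(t,\alpha)=\int_0^t\frac{(t-\tau)^{r-1}}{(r-1)!}e^{\alpha\tau}\,d\tau=\frac{e^{\alpha t}-T(\alpha t)}{\alpha^r},\qquad K(t,0)=\frac{t^r}{r!}.
\]
\end{itemize}

\section{Contributions}\label{contri}

\subsection{Past Result: Adapted Decimation inside the Band}
We write Lin's operator in the form given by \cite[Lemma 4.1]{Lin2}.

\begin{definition}[Adapted Decimation, \cite{Lin2}]
For $m=\eta\rho$, let
\[
A_r=\rho^{-r}\Delta^rD_\rho\Delta^{-r}\in\RR^{\eta\times m}.
\]
When $A_r\Phi_m$ is a frame, the reconstruction error is $\mathscr{E}=\|x-(A_r\Phi_m)^\dagger A_rq\|_2$.
\end{definition}

The main theorem of \cite{Lin2} states that $\mathscr{E}=O(\|u\|_\infty\rho^{-r})=O(\|u\|_\infty2^{-\mathscr{R}/2\eta})$ when $\eta\geq3rk$ and the eigenvalues are nonzero integers in $[-\eta/2,\eta/2]$. Our proofs are independent of it.

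\subsection{Main Result: Adapted Decimation for Arbitrary Spectra}

\begin{theorem}\label{main}
There is an absolute constant $C_0\in\NN$ with the following property. Let $(\Omega,\phi_0)$ be admissible, and let $r,\eta$ satisfy one of these conditions:
\begin{itemize}
\item[(i)] $r\geq k+1$ and $\eta\geq k+r-1$;
\item[(ii)] $r\geq k+1$, $\eta\geq k$, and all $\lambda_s$ are rational;
\item[(iii)] $r\geq C_0k$ and $\eta\geq k$.
\end{itemize}
Then there are $\rho_0$ and $C_\Omega$, depending only on $\Omega,r,\eta$, such that the following hold for $\rho\geq\rho_0$.
\begin{itemize}
\item[(a)] {\bf Signal reconstruction:} $A_r\Phi_m$ is a frame, and its lower frame bound is bounded away from zero uniformly in $\rho$.
\item[(b)] {\bf Error estimate:} Whenever \eqref{sd} holds with $y=\Phi_mx$,
\[
\mathscr{E}\leq\frac{C_\Omega}{\sqrt{C_{\phi_0}}}\,\|u\|_\infty\,\frac1{\rho^r}.
\]
In case (iii) one can take $C_\Omega=C(k,r,\eta)\,(1+\|\Omega\|_2)^{2k-1}/g_\Omega$.
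\item[(c)] {\bf Efficient data storage:} $A_rq$ takes at most $2^{\mathscr{R}}$ values, where $\mathscr{R}=2\eta\log_2(2L\rho^r)$, and
\[
\mathscr{E}\leq\frac{2LC_\Omega}{\sqrt{C_{\phi_0}}}\,\|u\|_\infty\,2^{-\mathscr{R}/2\eta}.
\]
\end{itemize}
In case (i), moreover, $A_r\Phi_m$ is a frame for every $\rho$ for which $\Phi_m$ is a frame.
\end{theorem}

A unit ball of $\CC^k$ cannot be covered by $2^{\mathscr{R}}$ balls of radius less than $2^{-\mathscr{R}/2k}$, by comparison of volumes. Hence the exponent in (c) is optimal when $\eta=k$. The next theorem shows that the bound on $r$ in (i) and (ii) is exact, and that the bound in (iii) has the right order.

\begin{theorem}\label{sharp}
\leavevmode
\begin{itemize}
\item[(a)] Let $r\leq k$, let $\eta$ be arbitrary, and let $(\Omega,\phi_0)$ be admissible with eigenvalues $\eta,2\eta,\dots,k\eta$. For every $\rho>k$, the matrix $\Phi_m$ is a frame and $A_r\Phi_m$ is not.
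\item[(b)] Let $r\leq2k-2$ and $\eta=k$. There is an admissible pair, with real eigenvalues in arithmetic progression, for which $\sigma_{\min}(A_r\Phi_m)\to0$ as $\rho\to\infty$.
\end{itemize}
\end{theorem}

Since $3rk\geq k+r-1$, it follows that the band limitation in \cite{Lin2} can be removed, with constants depending on $\Omega$, if and only if $r>k$. Case (iii) of Theorem \ref{main} comes from the following statement, in which the sampling points are arbitrary and damping is allowed.

\begin{theorem}\label{zeros}
Let $r\geq C_0k$, and let $\alpha_1,\dots,\alpha_k$ be distinct complex numbers with $\Re\alpha_s\leq0$. For every nonzero $b\in\CC^k$, the function
\[
G(t)=\sum_{s=1}^k b_sK(t,\alpha_s)
\]
vanishes at no more than $k-1$ points of $(0,\infty)$. Moreover, for $0<t_1<\dots<t_k$ and each $s$,
\begin{equation}\label{quant}
|b_s|\prod_{s'\neq s}|\alpha_s-\alpha_{s'}|\leq C(k,r,t_1,\dots,t_k)\,\big(1+\max_j|\alpha_j|\big)^{2k-1}\max_l|G(t_l)|.
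\end{equation}
\end{theorem}

\begin{remark}
Our value of $C_0$ is large, and we do not determine the best one. In cases (ii) and (iii) we make no claim about block sizes below $\rho_0$.
\end{remark}

\section{Proof of Main Results}\label{proofs}

\subsection{Roadmap of the Proof}
Given $\Omega$, put $\alpha_s=-2\pi\imath\lambda_s/\eta$ and $\zeta_s=e^{\alpha_s/\rho}$, so that $y=\Phi_mx$ has the entries $y_j=\sum_sb_s\zeta_s^j$. Define $N_\rho,N\in\CC^{\eta\times k}$ by
\[
N_\rho b=\rho^{-r}D_\rho\Delta^{-r}y,\qquad N_{l,s}=K(l,\alpha_s).
\]
Everything is decided by the rank of $N$.

\begin{lemma}\label{reduce}
Let $(\Omega,\phi_0)$ be admissible. If $N$ has rank $k$, then statements (a) and (b) of Theorem \ref{main} hold for large $\rho$, with $C_\Omega=C(r,\eta)/\sigma_{\min}(N)$. Otherwise $\sigma_{\min}(A_r\Phi_m)\to0$ as $\rho\to\infty$.
\end{lemma}

\begin{proof}
We have
\[
(N_\rho)_{l,s}=\frac1{\rho^{r}}\sum_{j=1}^{l\rho}\binom{l\rho-j+r-1}{r-1}e^{\alpha_sj/\rho}.
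\]
Up to $O(1/\rho)$, this is a Riemann sum for $K(l,\alpha_s)$. Hence $N_\rho\to N$. Also $A_r\Phi_mx=\Delta^rN_\rho b$, and $x\mapsto b$ is a bijection, independent of $\rho$, with $\|b\|_2\geq\sqrt{C_{\phi_0}}\|x\|_2$. If $N$ has a kernel, the last assertion follows. If not, then for large $\rho$,
\[
\sigma_{\min}(A_r\Phi_m)\geq\tfrac12\,\sigma_{\min}(\Delta^r)\,\sigma_{\min}(N)\sqrt{C_{\phi_0}},
\]
where $\Delta$ is $\eta\times\eta$. Finally, \eqref{sd} gives
\[
x-(A_r\Phi_m)^\dagger A_rq=\rho^{-r}(A_r\Phi_m)^\dagger\Delta^rD_\rho u,
\]
and $\|\Delta^rD_\rho u\|_2\leq2^r\sqrt\eta\,\|u\|_\infty$.
\end{proof}

We show that $N$ has rank $k$ by a recurrence argument in case (i) (Section \ref{threshold}), by the transcendence of $\pi$ in case (ii) (Section \ref{rational}), and by counting zeros in a strip in case (iii) (Section \ref{analytic}). Section \ref{singular} produces singular matrices $N$ for $r\leq2k-2$, and Section \ref{finish} collects the results.

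\subsection{The Threshold $r=k+1$}\label{threshold}

\begin{proposition}\label{prop_threshold}
Let $r\geq k+1$ and $\eta\geq k+r-1$. Then $N$ has rank $k$, and so does $N_\rho$ whenever the $\zeta_s$ are distinct. On the other hand, for any $r$ and $\eta$, if $\lambda_s=s\eta$ and $\rho>k$, then $N_\rho$ has rank at most $r-1$.
\end{proposition}

\begin{proof}
Extend $y_j=\sum_sb_s\zeta_s^j$ to all $j\in\ZZ$. Let $(G_j)_{j\in\ZZ}$ be the solution of the difference equation $\Delta^rG=y$ with $G_j=0$ for $-r<j\leq0$. Then $(N_\rho b)_l=\rho^{-r}G_{l\rho}$, and
\[
G_j=\Pi(j)+\sum_{\zeta_s\neq1}b_s(1-\zeta_s^{-1})^{-r}\zeta_s^j .
\]
Here $\Pi$ is a polynomial of degree at most $r-1$, or at most $r$ if some $\zeta_s$ equals $1$.

Suppose that the $\zeta_s$ are distinct and $N_\rho b=0$. The sequence $(G_{l\rho})_l$ satisfies the linear recurrence with characteristic polynomial $(X-1)^r\prod_s(X-\zeta_s^\rho)$. It vanishes at the $\eta+1\geq r+k$ indices $l=0,\dots,\eta$, and so for all $l\geq0$. Since $|\zeta_s|=1$, the values $\Pi(l\rho)$ are then bounded, and $\Pi$ is constant. Thus $G$ is a combination of at most $k+1$ distinct geometric sequences, and it vanishes at $r\geq k+1$ consecutive integers. Hence $G=0$, $y=0$ and $b=0$.

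If $Nb=0$, apply the same argument to $G(t)=\sum_sb_sK(t,\alpha_s)$ at $t=0,1,\dots,\eta$. Its polynomial part is constant, so $G$ is a combination of at most $k+1$ distinct exponentials. It has a zero of order at least $r\geq k+1$ at the origin, so $G=0$. Then $\sum_sb_se^{\alpha_st}=G^{(r)}(t)=0$, and $b=0$.

For the last claim, note that $\zeta_s\neq1$ and $\zeta_s^\rho=1$ for all $s$. So $G_{l\rho}$ is a polynomial in $l$ of degree at most $r-1$ that vanishes at $l=0$. Such polynomials form a space of dimension $r-1$.
\end{proof}

\subsection{Rational Spectra}\label{rational}

\begin{lemma}\label{leading}
Let $r\geq k+1$, and let $\mu_1,\dots,\mu_k$ be distinct real numbers. Consider the $k\times k$ matrix whose $(l,s)$ entry is
\[
e_{l,s}-\sum_{j=1}^{r-1}\frac{(X\mu_sl)^j}{j!}\quad\text{if }\mu_s\neq0,\qquad\frac{l^r}{r!}\quad\text{if }\mu_s=0 .
\]
Its determinant is a polynomial in $X$ and the $e_{l,s}$. Its leading term in $X$ is nonzero and does not depend on the $e_{l,s}$.
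\end{lemma}

\begin{proof}
Let $k'\in\{k-1,k\}$ be the number of nonzero $\mu_s$, and expand the determinant multilinearly in these $k'$ columns. A term vanishes if two columns contribute the same index $j$. The highest power of $X$ therefore arises only from the indices $j=r-k',\dots,r-1$, all of which are available because $r-k'\geq1$. Up to sign, its coefficient is
\[
\det\big[l^j/j!\big]_{1\leq l\leq k,\ r-k'\leq j<r-k'+k}\cdot\det\big[\mu_s^j\big]_{\mu_s\neq0,\ r-k'\leq j<r}.
\]
Both factors are nonzero multiples of Vandermonde determinants with distinct nodes.
\end{proof}

\begin{proposition}\label{prop_rational}
In case (ii) of Theorem \ref{main}, the first $k$ rows of $N$ are linearly independent.
\end{proposition}

\begin{proof}
In these rows, multiply the $s$-th column by $\alpha_s^r$ if $\alpha_s\neq0$. This gives the matrix of Lemma \ref{leading} with $\mu_s=-\lambda_s/\eta$, $e_{l,s}=e^{2\pi\imath\mu_sl}-1$ and $X=2\pi\imath$. The $\mu_s$ are rational, so the $e_{l,s}$ are algebraic. The determinant is thus the value at $2\pi\imath$ of a nonzero polynomial with algebraic coefficients. It is nonzero because $\pi$ is transcendental.
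\end{proof}

\subsection{Zeros of Iterated Integrals}\label{analytic}
We now prove Theorem \ref{zeros}. Write $n=k-1$. We attach to $G$ a rational function whose numerator $P$ has degree at most $n$. Suppose that $G$ has $n$ positive zeros and that the zeros of $P$ lie in a certain closed sector. We show that $G$ then has no further positive zero, and that the zeros of $P$ lie in the interior of the sector. A continuity argument then removes the assumption on $P$.

In this subsection, $C$ and $c$ denote positive absolute constants, which may change from line to line.

\subsubsection{Two Integral Transforms}\label{transforms}
Let $a_1,\dots,a_k$ be complex numbers with $\Re a_s\leq0$, not necessarily distinct. Let $Q(t)=\prod_s(1-a_st)$, and let $P$ be a polynomial of degree at most $n$. The rational function
\[
\sigma^{-r-1}\,\frac{P(r/\sigma)}{Q(r/\sigma)}
\]
is $O(|\sigma|^{-r-1})$ at infinity and has poles only at $0$ and the points $ra_s$. So on $\Re\sigma>0$ it is the Laplace transform of an exponential polynomial $G$. The function $G$ of Theorem \ref{zeros} is obtained from
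\begin{equation}\label{dictionary}
a_s=\frac{\alpha_s}{r},\qquad P(t)=\sum_sb_s\prod_{s'\neq s}(1-a_{s'}t).
\end{equation}
We pass to the variable $z=\log t$ and put
\[
R(z)=\frac{P(e^z)}{Q(e^z)}\quad(|\Im z|<\pi/2),\qquad H(z)=r!\,e^{-rz}G(e^z)\quad(z\in\RR).
\]
Laplace inversion along the line $\sigma=re^{-z}(1+\imath w)$, and the Laplace transform at $\sigma=re^{-z}$, give for real $z$
\begin{equation}\label{pair}
H(z)=\int_\RR\kappa_1(w)R\big(z-\log(1+\imath w)\big)\,dw,\qquad R(z)=\int_\RR\kappa_2(w)H(z+w)\,dw,
\end{equation}
where
\begin{align*}
\kappa_1(w)&=\gamma_1\frac{e^{-r\varphi_1(w)}}{1+\imath w},&\varphi_1(w)&=\log(1+\imath w)-\imath w,&\gamma_1&=\frac{r!\,e^r}{2\pi r^r},\\
\kappa_2(w)&=\gamma_2\,e^{-r\varphi_2(w)+w},&\varphi_2(w)&=e^w-1-w,&\gamma_2&=\frac{r^{r+1}}{r!\,e^r}.
\end{align*}
By Stirling's formula, $c\sqrt r\leq\gamma_1,\gamma_2\leq C\sqrt r$. Put $\langle w\rangle=(1+w^2)^{1/2}$, so that $|\kappa_1(w)|=\gamma_1\langle w\rangle^{-r-1}$ on $\RR$. Then $\int|\kappa_1|\leq C$ and $\int\kappa_2=1$.

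Fix $\varepsilon=1/100$. If $r/k$ exceeds a suitable absolute constant, then
\begin{equation}\label{tails}
\int_{|w|>\varepsilon}|\kappa_1(w)|\langle w\rangle^{3k}\,dw\leq Ce^{-cr},\qquad\int_{|w|>\varepsilon}\kappa_2(w)e^{k|w|}\,dw\leq Ce^{-cr}.
\end{equation}
Indeed, the first integral is at most $\pi\gamma_1(1+\varepsilon^2)^{-(r-3k-1)/2}$. For the second, convexity gives $\varphi_2(w)\geq c|w|$ when $|w|\geq\varepsilon$.

\subsubsection{A Saddle Point Estimate and an Interpolation Estimate}

\begin{lemma}\label{saddle}
There is an absolute constant $C_1$ with the following property. Let $W$ be analytic on the disc $|w|\leq3\varepsilon$, with $W(0)=0$ and $|W'|\leq\Lambda$, where $\Lambda\geq1$ and $r\geq C_1\Lambda$. Then for $i=1,2$,
\[
J_i(W):=\int_{-\varepsilon}^\varepsilon e^{-r\varphi_i(w)+W(w)}\,dw\qquad\text{satisfies}\qquad|J_i(W)|\geq\frac{e^{-\Lambda}}{\sqrt r}.
\]
\end{lemma}

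\begin{proof}
Take $C_1\geq20/\varepsilon$ and put $\Psi=\varphi_i-W/r$. On $|w|\leq2\varepsilon$ we have $|\varphi_i''-1|\leq1/20$, and $|W''|\leq\Lambda/\varepsilon$ by Cauchy's estimate. Hence $|\Psi''-1|\leq1/10$ there. Since $|\Psi'(0)|\leq\Lambda/r$, the map $w\mapsto w-\Psi'(w)$ is a contraction of the disc $|w|\leq2\Lambda/r$ into itself. Its fixed point $w_0$ satisfies $\Psi'(w_0)=0$ and $|w_0|\leq2\Lambda/r\leq\varepsilon/10$. By Taylor's formula,
\[
\Psi(w_0+\tau)=\Psi(w_0)+\tfrac12\tau^2(1+\chi(\tau)),\qquad|\chi(\tau)|\leq\tfrac1{10},
\]
whenever $|w_0+\tau|\leq2\varepsilon$. Taking $\tau=-w_0$ gives $r|\Psi(w_0)|\leq3\Lambda^2/r\leq\Lambda$.

Move the path of integration to the polygon with vertices $-\varepsilon$, $w_0-\varepsilon$, $w_0+\varepsilon$, $\varepsilon$, and factor out $e^{-r\Psi(w_0)}$. On the two short sides, $\tau$ is within $\varepsilon/10$ of $\pm\varepsilon$, so $\Re(\tau^2(1+\chi))\geq\varepsilon^2/2$. These sides contribute at most $e^{-r\varepsilon^2/4}$. On the long side $\tau$ is real, and the integral differs from $\int_{-\varepsilon}^\varepsilon e^{-r\tau^2/2}d\tau$ by at most
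\[
\int_\RR e^{-r\tau^2/2}\big(e^{r\tau^2/20}-1\big)\,d\tau<0.06\sqrt{2\pi/r}.
\]
Since $r\geq C_1$, for $C_1$ large we obtain $|e^{r\Psi(w_0)}J_i(W)|\geq\frac12\sqrt{2\pi/r}\geq r^{-1/2}$.
\end{proof}

Let $\Sigma$ be the strip $|\Im z|\leq1$. For real $\xi$ and $|\psi|\leq\pi/2$ we have
\begin{equation}\label{tanh}
\tan^2\frac\psi2\leq\Big|\tanh\frac{\xi+\imath\psi}2\Big|^2=\frac{\cosh\xi-\cos\psi}{\cosh\xi+\cos\psi}\leq1 .
\end{equation}

\begin{lemma}\label{interp}
Let $z_0,\dots,z_n$ be distinct real numbers, let $B_0(z)=\prod_{j=0}^n\tanh\frac{z-z_j}2$, and define
\[
\Lcal g(z)=B_0(z)\sum_{j=0}^n\frac{g(z_j)}{2B_0'(z_j)\sinh\frac{z-z_j}2}.
\]
Then $\Lcal g$ is analytic on $\Sigma$ and $\Lcal g(z_j)=g(z_j)$. If $g$ is analytic and bounded by $1$ on $|\Im z|\leq d$, where $0<d\leq1/2$, then $|\Lcal g|\leq C(2/d)^k$ on $\Sigma$.
\end{lemma}

\begin{proof}
The first claim is immediate. For $|\Im z|=1$, the residue theorem gives
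\[
\Lcal g(z)=\frac{B_0(z)}{2\pi\imath}\int\frac{g(w)\,dw}{2B_0(w)\sinh\frac{z-w}2},
\]
where the integral is over the oriented boundary of the strip $|\Im w|\leq d$. By \eqref{tanh}, $|B_0(z)|\leq1$ and $|B_0(w)|\geq(d/2)^k$. The integral of $|\sinh\frac{z-w}2|^{-1}$ is at most $C$, because $1/2\leq|\Im(z-w)|\leq3/2$. This proves the bound on the boundary of $\Sigma$. As $\Lcal g$ tends to zero at both ends of $\Sigma$, the maximum principle gives it on $\Sigma$.
\end{proof}

\subsubsection{Counting Zeros in the Strip}
We use two sets of nonzero polynomials of degree at most $n$:
\begin{itemize}
\item $\Scal_1$ consists of those with no zero in $\{t\neq0:|\arg t|>1/2\}$;
\item $\Scal_0$ consists of those with $n$ zeros in $\{t\neq0:|\arg t|<1/2\}$.
\end{itemize}
Here zeros are counted with multiplicity. Clearly $\Scal_0\subset\Scal_1$. In the space of nonzero polynomials of degree at most $n$, the set $\Scal_0$ is open, and $\Scal_1$ is closed by Hurwitz's theorem. For $P(t)=P_\ast\prod_j(t-\beta_j)$ we define the majorant
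\[
M(z)=|P_\ast|\,\frac{\prod_j(e^z+|\beta_j|)}{\prod_s(1+|a_s|e^z)}.
\]

\begin{proposition}\label{apriori}
There is an absolute constant $C_0$ such that the following holds for $r\geq C_0k$. Suppose that $P\in\Scal_1$ and that $H$ vanishes at distinct real points $z_1,\dots,z_n$. Then $P\in\Scal_0$, and for every real $z_0$,
\begin{equation}\label{lower}
|H(z_0)|\geq C^{-k}M(z_0)\prod_{j=1}^n\Big|\tanh\frac{z_0-z_j}2\Big|.
\end{equation}
\end{proposition}

\begin{proof}
Fix a real $z_0$ different from $z_1,\dots,z_n$. The constants $C,c$ below do not depend on $C_0$, which we enlarge finitely many times.

On $|\Im z|\leq\pi/2$ the function $M$ is analytic and has no zeros, and
\[
2^{-k}\leq\frac{|M(z)|}{M(\Re z)}\leq2^k,\qquad\Big|\frac{M'(z)}{M(z)}\Big|\leq2k .
\]
For real $z,w$ we also have $M(z+w)\leq e^{k|w|}M(z)$. We use these facts without further mention.

If two complex numbers $t,t'$ make an angle at least $\psi\in[0,\pi]$, then $|t-t'|\geq(|t|+|t'|)\sin(\psi/2)$. Applied to the factors of $Q$, this gives, for $0<d\leq\pi/2$,
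\begin{equation}\label{Rupper}
|R(z)|\leq(\pi/d)^kM(\Re z)\qquad\text{if }|\Im z|\leq\pi/2-d .
\end{equation}
Applied also to the factors of $P\in\Scal_1$, it gives
\begin{equation}\label{Rlower}
|R|\geq C^{-k}|M|\quad\text{and}\quad|R'/R|\leq Ck\qquad\text{if }3/4\leq|\Im z|\leq5/4 .
\end{equation}
When $|\Re z|$ is large, $|e^z-\beta_j|\geq\frac12(|e^z|+|\beta_j|)$ for all $j$, and then \eqref{Rlower} holds for all $|\Im z|\leq5/4$. Let $\Gamma$ be the boundary of the rectangle $\{z\in\Sigma:|\Re z|\leq X\}$. We take $X$ so large that the bounds \eqref{Rlower} hold within distance $1/4$ of $\Gamma$, and that the points $z_j$ and the zeros of $R$ in $\Sigma$ lie in $|\Re z|\leq X-1$.

\medskip\noindent\emph{Step 1: the main part of $H$.}
The analytic continuation of $H$ may be very large off the real axis. We work instead with
\[
H_0(z)=\int_{-\varepsilon}^\varepsilon\kappa_1(w)R\big(z-\log(1+\imath w)\big)\,dw .
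\]
By \eqref{Rupper}, $H_0$ is analytic on $\Sigma$ and $|H_0|\leq C^k|M|$ there. For $z\in\Gamma$ we have
\[
H_0(z)=\gamma_1R(z)J_1(W_z),\qquad W_z(w)=\log\frac{R(z-\log(1+\imath w))}{(1+\imath w)R(z)},\quad W_z(0)=0 .
\]
By \eqref{Rlower}, $W_z$ is analytic on $|w|\leq3\varepsilon$ with $|W_z'|\leq Ck$. Lemma \ref{saddle} now gives
\begin{equation}\label{H0lower}
|H_0|\geq C^{-k}|M|\qquad\text{on }\Gamma .
\end{equation}
The lemma also shows that $J_1(\tau W_z)\neq0$ for $0\leq\tau\leq1$. So the loop $z\mapsto J_1(W_z)$, $z\in\Gamma$, is contractible in $\CC\setminus\{0\}$. By the argument principle, $H_0$ and $R$ have the same number of zeros inside $\Gamma$. This is the number of nonzero roots of $P$.

\medskip\noindent\emph{Step 2: restoring the values at the nodes.}
For real $w$, let
\[
g_w(z)=\frac{R(z-\log(1+\imath w))}{M(z)},\qquad d=\frac1{2\langle w\rangle}.
\]
Since $|\arg(1+\imath w)|\leq\pi/2-2d$, the function $g_w$ is analytic on $|\Im z|\leq d$, and \eqref{Rupper} gives $|g_w|\leq C^k\langle w\rangle^{2k}$ there. By Lemma \ref{interp}, $|\Lcal g_w|\leq C^k\langle w\rangle^{3k}$ on $\Sigma$. On the real line, \eqref{pair} says that
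\[
H=H_0+M\int_{|w|>\varepsilon}\kappa_1(w)g_w\,dw .
\]
We define an analytic function on $\Sigma$ by
\[
H_1=H_0+M\int_{|w|>\varepsilon}\kappa_1(w)\Lcal g_w\,dw .
\]
Then $H_1(z_j)=H(z_j)$ for $0\leq j\leq n$. By \eqref{tails},
\begin{equation}\label{close}
|H_1-H_0|\leq C^ke^{-cr}|M|\ \text{ on }\Sigma,\qquad|H_1-H|\leq C^ke^{-cr}M\ \text{ on }\RR .
\end{equation}
In particular $|H_1|\leq C^k|M|$ on $\Sigma$ and $|H|\leq C^kM$ on $\RR$.

For $C_0$ large, \eqref{H0lower} and \eqref{close} give $|H_1-H_0|\leq\frac12|H_0|$ on $\Gamma$. By Rouch\'e's theorem and Step 1, the number of zeros of $H_1$ inside $\Gamma$ equals the number of nonzero roots of $P$, which is at most $n$. But $H_1$ vanishes at $z_1,\dots,z_n$. Therefore $P$ has exactly $n$ nonzero roots, and $z_1,\dots,z_n$ are simple zeros of $H_1$ and its only zeros inside $\Gamma$.

\medskip\noindent\emph{Step 3: the size of $H_1$.}
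Let $B(z)=\prod_{j=1}^n\tanh\frac{z-z_j}2$ and $V=H_1/(MB)$. By Step 2, $V$ is analytic and has no zeros in the rectangle. On $\Gamma$ we have $C^{-k}\leq|B|\leq1$, and hence $\big|\log|V|\big|\leq Ck$. As $\log|V|$ is harmonic and $X$ can be arbitrarily large, this bound holds on all of $\Sigma$. At the point $z_0$ it gives \eqref{lower}.

The gradient estimate for harmonic functions gives $|V'/V|\leq Ck$ on $|\Im z|\leq3/4$. Using \eqref{tanh} and $B'/B=\sum_j1/\sinh(z-z_j)$, we conclude that
\begin{equation}\label{H1lower}
|H_1|\geq C^{-k}|M|\quad\text{and}\quad|H_1'/H_1|\leq Ck\qquad\text{if }1/4\leq|\Im z|\leq3/4 .
\end{equation}

\medskip\noindent\emph{Step 4: returning to $R$.}
It remains to show that $R$ has no zero on the lines $|\Im z|=1/2$. Put
\[
R_1(z)=\int_{-\varepsilon}^\varepsilon\kappa_2(w)H_1(z+w)\,dw .
\]
This function is analytic on $\Sigma$, and $|R_1|\leq C^k|M|$ there. For $|\Im z|=1/2$ it equals $\gamma_2H_1(z)J_2(W)$ with $W(w)=w+\log(H_1(z+w)/H_1(z))$. So \eqref{H1lower} and Lemma \ref{saddle} give
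\begin{equation}\label{R1lower}
|R_1|\geq C^{-k}|M|\qquad\text{on }|\Im z|=1/2 .
\end{equation}
For real $z$, the second formula in \eqref{pair} yields
\[
R(z)-R_1(z)=\int_{-\varepsilon}^\varepsilon\kappa_2(w)(H-H_1)(z+w)\,dw+\int_{|w|>\varepsilon}\kappa_2(w)H(z+w)\,dw .
\]
By \eqref{close} and \eqref{tails}, the function $(R-R_1)/M$ is bounded by $C^ke^{-cr}$ on $\RR$. It is analytic and bounded by $C^k$ on $\Sigma$. By the three lines theorem, applied to each half of $\Sigma$, it is bounded by $C^ke^{-cr/2}$ on $|\Im z|=1/2$. For $C_0$ large, \eqref{R1lower} shows that $R\neq0$ on these lines. Hence $P\in\Scal_0$.
\end{proof}

\subsubsection{The Continuity Argument}

\begin{proposition}\label{continuity}
Let $r\geq C_0k$ and $P\neq0$. If $H$ vanishes at $n$ distinct real points, then $P\in\Scal_0$.
\end{proposition}

\begin{proof}
Let $\mathcal{X}$ be the convex set of parameters $p=(a_1,\dots,a_k,z_1,\dots,z_n)$ with $\Re a_s\leq0$ and $z_1<\dots<z_n$. Let $\mathcal{V}_p$ be the set of nonzero $P$ for which $H(z_1)=\dots=H(z_n)=0$. These are $n$ linear conditions on $n+1$ complex coefficients, so $\mathcal{V}_p$ is nonempty and connected. The conditions depend continuously on $p$, as one sees by writing the inverse Laplace transform as an integral over a large circle.

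By Proposition \ref{apriori}, $\mathcal{V}_p\cap\Scal_1=\mathcal{V}_p\cap\Scal_0$. This set is open and closed in $\mathcal{V}_p$, so it is empty or all of $\mathcal{V}_p$. Therefore $\mathcal{X}$ is the disjoint union of
\[
\mathcal{X}_1=\{p:\mathcal{V}_p\cap\Scal_1\neq\emptyset\}\qquad\text{and}\qquad\mathcal{X}_2=\{p:\mathcal{V}_p\not\subset\Scal_0\}.
\]
Both sets are closed. Indeed, given a convergent sequence in either set, choose corresponding polynomials of norm one and pass to a convergent subsequence. The limit lies in $\Scal_1$ in the first case and outside $\Scal_0$ in the second. Since $\mathcal{X}$ is connected, it suffices to find one point of $\mathcal{X}_1$.

Take all $a_s=0$ and $P(t)=\sum_{j=0}^n(-1)^j\beta^{-j^2}t^j$. Then
\[
H(\log t)=\sum_{j=0}^n(-1)^j\frac{r!\,r^j}{(r+j)!}\,\beta^{-j^2}t^j .
\]
If $\beta$ is large, the $i$-th term dominates each of these two sums at $t=\beta^{2i}$, for $0\leq i\leq n$. So both polynomials have $n$ distinct positive zeros, which gives a point of $\mathcal{X}_1$.
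\end{proof}

\begin{proof}[Proof of Theorem \ref{zeros}]
Define $a_s$ and $P(t)=\sum_{j=0}^nP_jt^j$ by \eqref{dictionary}. Reversing the order of the coefficients gives
\begin{equation}\label{recover}
b_s\prod_{s'\neq s}(a_s-a_{s'})=\sum_{j=0}^nP_ja_s^{n-j},
\end{equation}
so $P\neq0$. If $G$ vanishes at $n$ positive points, then $P\in\Scal_0$ by Proposition \ref{continuity}, and \eqref{lower} shows that $G$ has no other positive zero.

It follows that $b\mapsto(G(t_l))_{l=1}^k$ is a bijection of $\CC^k$. By linearity, it is enough to prove \eqref{quant} when $G$ vanishes at all the nodes except one, say $t_l$. In that case \eqref{lower} bounds $M(\log t_l)$ by $C(k,r,t_1,\dots,t_k)|G(t_l)|$. Also
\[
\sum_j|P_j|t_l^j\leq|P_\ast|\prod_j(t_l+|\beta_j|)=M(\log t_l)\prod_s(1+|a_s|t_l).
\]
So $|P_j|\leq C(k,r,t_1,\dots,t_k)(1+\max_s|\alpha_s|)^k|G(t_l)|$ for each $j$, and \eqref{quant} follows from \eqref{recover}.
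\end{proof}

\subsection{Singular Spectra below Order $2k-1$}\label{singular}

\begin{proposition}\label{prop_singular}
Let $k+1\leq r\leq2k-2$. There are $\xi,h>0$ such that $\det[K(l,\imath\omega_s)]_{l,s=1}^k=0$, where $\omega_s=\xi+(s-1)h$.
\end{proposition}

\begin{proof}
Let $\mathcal{D}(\xi,h)=\det[e^{\imath l\omega_s}-T(\imath l\omega_s)]_{l,s=1}^k$, and suppose that $\mathcal{D}$ has no zero in the quadrant $\xi,h>0$. Then it has a continuous argument $\Theta(\xi,h)$ there. We estimate $\Theta(\xi,1)$ in two incompatible ways.

\medskip\noindent\emph{Upper bound.}
Fix $\theta>0$. Apply Lemma \ref{leading} with $X=\imath\xi$, $\mu_s=1+(s-1)\theta$ and the bounded entries $e_{l,s}=e^{\imath l\xi\mu_s}-1$. It shows that $\mathcal{D}(\xi,\theta\xi)$ is asymptotic to a nonzero multiple of a power of $\xi$. Hence $\Theta(\xi,\theta\xi)$ stays bounded as $\xi\to\infty$.

As functions of $h$, the real and imaginary parts of $\mathcal{D}$ lie in the span of the functions $h^ie^{\imath jh}$ with $0\leq i\leq J$ and $|j|\leq J$, where $J=J(k,r)$. This space is finite dimensional and translation invariant. By compactness of its unit sphere and Hurwitz's theorem, its nonzero elements have a uniformly bounded number of zeros in any unit interval. One of $\Re\mathcal{D}(\xi,\cdot)$ and $\Im\mathcal{D}(\xi,\cdot)$ is not identically zero, and between its consecutive zeros $\Theta$ changes by at most $\pi$. So $|\Theta(\xi,h)-\Theta(\xi,1)|\leq C(k,r)h$ for $h\geq1$. Taking $h=\theta\xi$, with $\theta$ arbitrarily small, we obtain
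\begin{equation}\label{slow}
\Theta(\xi,1)=o(\xi)\qquad\text{as }\xi\to\infty .
\end{equation}

\medskip\noindent\emph{Lower bound.}
By multilinearity in the rows, $\mathcal{D}(\xi,1)=\sum_{j\geq0}p_j(\xi)e^{\imath j\xi}$, a finite sum with polynomial coefficients. Here $p_0=\det[-T(\imath l\omega_s)]$, and $p_1$ is the same determinant with the first row replaced by $(e^{\imath(s-1)})_s$. In both, replace the columns by their successive differences of orders $j=0,\dots,k-1$. A difference of order $j$ lowers the degree of a polynomial in $\xi$ by $j$.

The polynomials $T(\imath l\xi)$, $1\leq l\leq k$, can be brought by row operations to have the degrees $r-k,\dots,r-1$, since their top $k$ coefficients form a scaled Vandermonde matrix. Hence $\deg p_0\leq k(r-k)$.

In $p_1$, the first row has become $((e^\imath-1)^j)_j$, and the other rows reduce to the differences of monic polynomials of degrees $\nu=r-k+1,\dots,r-1$. Expand along the first row. The minor that omits the last column has degree exactly $(k-1)(r-k+1)$, because its top coefficient $\det[\nu(\nu-1)\cdots(\nu-j+1)]_{\nu,\,0\leq j\leq k-2}$ is a Vandermonde determinant. The other minors have smaller degree. Therefore
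\[
\deg p_1-\deg p_0\geq(k-1)(r-k+1)-k(r-k)=2k-1-r>0 .
\]

With $d=\max_j\deg p_j$, it follows that
\[
\mathcal{D}(\xi,1)=\xi^d\big(Y(e^{\imath\xi})+o(1)\big)\qquad\text{as }\Re\xi\to\infty,\quad0\leq\Im\xi\leq1,
\]
where $Y$ is a nonzero polynomial with $Y(0)=0$. Choose $\psi\in(0,1)$ and a real $\xi_0$ such that $Y(e^{\imath\xi})$ has no zero on the line $\Im\xi=\psi$ or on the segment $\xi_0+\imath[0,\psi]$. Then add a large multiple of $2\pi$ to $\xi_0$.

For $\ell\in\NN$, consider the rectangle with base $[\xi_0,\xi_0+2\pi\ell]$ and height $\psi$. Along its top, from left to right, the argument of $\mathcal{D}(\cdot,1)$ increases by at least $2\pi\ell-O(1)$, since $Y(0)=0$. Along its vertical sides the argument changes by $O(1)$. The entire function $\mathcal{D}(\cdot,1)$ has a nonnegative number of zeros in the rectangle. So the argument principle gives $\Theta(\xi_0+2\pi\ell,1)\geq2\pi\ell-O(1)$, which contradicts \eqref{slow}.
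\end{proof}

\subsection{Proof of Theorems \ref{main} and \ref{sharp}}\label{finish}

\begin{proof}[Proof of Theorem \ref{main}]
The matrix $N$ has rank $k$ by Proposition \ref{prop_threshold} in case (i), by Proposition \ref{prop_rational} in case (ii), and by Theorem \ref{zeros} with $t_l=l$ in case (iii). Lemma \ref{reduce} gives (a) and (b). In case (iii), the stated value of $C_\Omega$ follows from \eqref{quant}. If $\Phi_m$ is a frame, then the $\zeta_s$ are distinct, so the final assertion about case (i) is contained in Proposition \ref{prop_threshold}.

For (c), the definition of $A_r$ shows that
\[
\rho^r(A_rq)_l=\sum_{j=1}^{l\rho}f_{l\rho-j}\,q_j,\qquad\text{where}\quad\sum_if_iX^i=\Big(\frac{1-X^\rho}{1-X}\Big)^r .
\]
The $f_i$ are nonnegative integers with sum $\rho^r$. So the real and imaginary parts of $(A_rq)_l$ each take at most $(2L-1)\rho^r+1\leq2L\rho^r$ values, and $A_rq$ takes at most $(2L\rho^r)^{2\eta}=2^{\mathscr{R}}$ values. Substituting $\rho^{-r}=2L\,2^{-\mathscr{R}/2\eta}$ into (b) completes the proof.
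\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
In (a), the numbers $\zeta_s=e^{-2\pi\imath s/\rho}$ are distinct and $m>k$, so $\Phi_m$ is a frame. By Proposition \ref{prop_threshold}, $A_r\Phi_m$ has rank at most $r-1<k$. This also proves (b) when $r\leq k$. When $k+1\leq r\leq2k-2$, take $\lambda_s=-k\omega_s/2\pi$, with $\omega_s$ as in Proposition \ref{prop_singular}. Then $N$ is singular, and Lemma \ref{reduce} applies.
\end{proof}

\end{document}
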